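# Single-spin hopping and the ergodicity threshold of disorder-free vectorial spin models

Claude

*Autonomous unpublished manuscript*

## Abstract

**We determine where the liquid state of Yoshino's $M$-component spin models loses ergodicity on the infinite tree of connectivity $c\simeq\alpha M$, when $M\to\infty$ is taken last. We treat Ising spins with $p$-body interactions and continuous spins with $p=2$, for smooth or step-like bounded Boltzmann factors with a nonzero linear Hermite coefficient. The threshold $\alpha_{\rm r}$ is given by an explicit variational principle. The overlap must be a global maximum of a single-spin free energy, whereas the replica equation asks only for a stationary point. The threshold lies between $\alpha_{\rm K}/p$ and $\alpha_{\rm K}$, where $\alpha_{\rm K}$ is the replica Kauzmann point, and it can exceed the replica dynamical point by an arbitrarily large factor. For Ising spins with a finite step potential the relaxation time is $e^{\Theta(M)}$ for all $0<\alpha<\alpha_{\rm r}$, and correlations never decay for $\alpha>\alpha_{\rm r}$. For continuous coloring we prove that $\alpha_{\rm r}$ lies on the de Almeida–Thouless line when the margin $\delta$ is nonpositive. At large $\delta$ the transition is discontinuous and occurs far below that line.**

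## 1 Introduction

In the mean-field theory of glasses, metastable states appear at a dynamical transition and live forever in the thermodynamic limit [2]. Yoshino [1] introduced models in which such states arise without quenched disorder. Spins with $M$ components sit on a tree-like lattice of connectivity $\alpha M$. For $M\to\infty$ the replica free energy depends on one overlap matrix, common to all sites.

These models have an unusual feature. One spin has $M$ degrees of freedom and feels $\alpha M$ constraints, so it is itself a large perceptron. It can have a first-order transition and hop out of its cage alone, across a barrier of order $M$. Such a barrier is infinite if $M\to\infty$ first, but it does not grow with the lattice. We therefore ask: **which glassy states of the replica solution survive on an infinite lattice when $M$ is large but fixed?**

This is a reconstruction problem on a tree. Mézard and Montanari [3] identified reconstruction with the distributional one-step replica symmetry breaking (1RSB) equation at Parisi parameter $1$. Its relation to dynamics was studied in [4,5]. Sharp results are known for Potts and binary models [6,7], and asymptotically for colorings and Potts models with many states [8,9]. Continuous coloring was studied numerically at $M=2$ in [10]. Bethe-lattice versions of hard spheres were solved by the cavity method in [11], and single-particle hopping was observed to blur the dynamical transition of the Mari–Kurchan model in [12]. To our knowledge the limit considered here, with an alphabet exponentially large in the degree, has not been solved.

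We solve it for Ising spins, and for continuous spins with $p=2$, under the assumptions of Sec. 2.3. The answer differs from the scalar replica equation. The main external input is the mutual information formula of Barbier, Krzakala, Macris, Miolane and Zdeborová [13]. We do not use the replica method in any proof.

In Sec. 2 we define the model. In Sec. 3 we state the variational principle and compare it with the replica solution. In Sec. 4 we prove it. In Sec. 5 we derive the relaxation time of Ising spins, and in Sec. 6 we work out the hardcore potential. Sec. 7 concludes. Two technical steps are placed in the appendices.

## 2 Vectorial spin model

### 2.1 Generic model

We consider two spin spaces $\Omega$, each with its uniform probability measure.

- **Ising spins:** $\Omega=\{\pm1\}^M$, with any $p\ge2$.
- **Continuous spins:** $\Omega=\{S\in\mathbb R^M:|S|^2=M\}$, with $p=2$.

The lattice is the infinite hypertree in which every interaction involves $p$ sites and every site belongs to $c$ interactions. We let $M\to\infty$ with $c/M\to\alpha>0$. An interaction $e$ has Boltzmann factor $f(x_e)$, where

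$$
x_e=\frac1{\sqrt M}\sum_{\mu=1}^M\prod_{i\in e}S_i^\mu,\qquad f(x)=e^{-\beta V(\delta-x)} .
$$

### 2.2 Liquid state and point-to-set overlap

By symmetry, the average $\bar f$ of $f(x_e)$ over $p-1$ of the spins does not depend on the remaining one. This is the reason for taking $p=2$ in the continuous case.

The *liquid state* is generated as follows. The spin at a root $o$ is uniform. Moving outward, the $p-1$ new spins of each interaction are drawn with density $f(x_e)/\bar f$. The result is a homogeneous Gibbs measure, the tree version of the supercooled paramagnet of [1].

Let $\mathcal F_\ell$ be generated by the spins at distance at least $\ell$ from $o$. The point-to-set overlap is

$$
q_\ell=\frac1M\,\mathbb E\,\big|\mathbb E[S_o\mid\mathcal F_\ell]\big|^2,\qquad q_\infty=\lim_{\ell\to\infty}q_\ell .
$$

The limit is monotone and is taken at fixed $M$. If $q_\infty>0$, the liquid is a nontrivial mixture of pure states.

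### 2.3 Potentials

Throughout, $z$ is a standard Gaussian variable. We assume $0\le f\le1$, $\mathbb E[zf(z)]\neq0$, and one of the following.

- **Smooth potential:** $\sqrt f$ is Lipschitz. This covers the softcore potential of [1], and its quadratic potential for $\delta\ne0$.
- **Step potential:** $f(x)=1$ for $x\le\delta$ and $f(x)=e^{-\beta}$ for $x>\delta$, with $0<\beta\le\infty$. The case $\beta=\infty$ is the hardcore potential.

## 3 Single-spin free energy

### 3.1 Interaction and entropic parts

Put $\phi(x)=x\log x$ and $u=f/\mathbb Ef(z)$. Define

$$
u_t(y)=\mathbb E\,u\big(\sqrt t\,y+\sqrt{1-t}\,z\big),\qquad \Psi(t)=\mathbb E\,\phi(u_t(z)),\qquad 0\le t\le1 .
$$

Let $B_t$ be a Brownian motion and $U(t,h)=\mathbb E\,u(h+\sqrt{1-t}\,z)$. Under the measure tilted by $u(B_1)$, the process $\pi_t=\partial_h\log U(t,B_t)$ is a martingale. Itô's formula gives

$$
2\Psi'(t)=\mathbb E\,\frac{(\partial_hU)^2}{U}(t,B_t)=\mathbb E_{\rm tilt}\,\pi_t^2 . \tag{1}
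$$

Hence $\Psi$ is convex, with $\Psi(0)=0$ and $2\Psi'(0)=(\mathbb E[zu(z)])^2>0$. For a smooth potential $\Psi'$ is bounded. For a step potential, inserting the Gaussian form of $\partial_hU$ gives $\Psi'(t)\ge{\rm const}\cdot(1-t)^{-1/2}$ near $t=1$.

The entropic part is

$$
I(r)=\begin{cases}\displaystyle\sup_{s\ge0}\Big[\frac{s(1+r)}2-\mathbb E\log\cosh(s+\sqrt s\,z)\Big]&\text{(Ising)},\\[2mm] -\tfrac12\,[\,r+\log(1-r)\,]&\text{(continuous)}.\end{cases}
$$

In both cases $I(r)\ge r^2/4$, with asymptotic equality as $r\to0$, and $I'(r)\to\infty$ as $r\to1$.

For Ising spins $I(1)=\log2$. Moreover $I'(r)=s/2$, where $1-r=e^{-s/2}\,\mathbb E\,{\rm sech}(\sqrt s\,z)$. Thus $I'(r)\le-\log(1-r)$.

### 3.2 Self-consistent overlaps

The free entropy of one spin at overlap $r$, when the other spins of each of its interactions have joint overlap $Q$, will turn out to be

$$
G_{\alpha,Q}(r)=\alpha\Psi(rQ)-I(r),\qquad 0\le r\le1 .
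$$

Let $\mathcal A_\alpha(Q)$ be its set of global maximizers, and put $\mathcal B_\alpha(q)=\max\mathcal A_\alpha(q^{p-1})$. We call $q$ **self-consistent** if $q\in\mathcal A_\alpha(q^{p-1})$. The value $q=0$ always is.

Suppose $\alpha\le\alpha'$ and $Q\le Q'$, with $Q'>0$ and at least one inequality strict. Then $G_{\alpha',Q'}-G_{\alpha,Q}$ is strictly increasing, so

$$
\max\mathcal A_\alpha(Q)\le\min\mathcal A_{\alpha'}(Q'). \tag{2}
$$

Limits of maximizers are maximizers. Hence $\mathcal B_\alpha(q)$ is nondecreasing and right-continuous in $(\alpha,q)$. The iterates $\mathcal B_\alpha^\ell(1)$ therefore decrease to the largest self-consistent overlap, which we call $q_*(\alpha)$. It is nondecreasing in $\alpha$. Define

$$
\alpha_{\rm r}=\inf\{\alpha:q_*(\alpha)>0\}.
$$

**Theorem 1.** *For the spins of Sec. 2.1, the potentials of Sec. 2.3, and every $\alpha>0$ and $\ell\ge1$,*

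$$
\limsup_{M\to\infty}q_\ell\le\mathcal B_\alpha^\ell(1),
$$

$$
\lim_{\alpha'\uparrow\alpha}q_*(\alpha')\le\liminf_{M\to\infty}q_\infty\le\limsup_{M\to\infty}q_\infty\le q_*(\alpha).
$$

*In particular $q_\infty\to q_*(\alpha)$ at every continuity point of $q_*$. The overlap tends to zero for $\alpha<\alpha_{\rm r}$ and stays bounded away from zero for $\alpha>\alpha_{\rm r}$.*

### 3.3 Comparison with the replica solution

The 1RSB ansatz for the functional of [1], with $q_0=0$ and Parisi parameter $1$, gives the complexity

$$
\Sigma(q)=I(q)-\frac\alpha p\Psi(q^p).
$$

The replica dynamical point is the onset of nonzero solutions of $\Sigma'(q)=0$. The replica Kauzmann point is the onset of negative values of $\Sigma$. Explicitly,

$$
\alpha_{\rm d}=\inf_{0<q<1}\frac{I'(q)}{q^{p-1}\Psi'(q^p)},\qquad \alpha_{\rm K}=p\inf_{0<q\le1}\frac{I(q)}{\Psi(q^p)} . \tag{3}
$$

For $p=2$, the de Almeida–Thouless (AT) point of [1] is $\alpha_{\rm c}=1/(2\Psi'(0))$.

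The equation $\Sigma'(q)=0$ says that $r=q$ is a *stationary point* of $G_{\alpha,q^{p-1}}$. Theorem 1 requires a *global maximum*. When the stationary point is only a local maximum, a single spin gains free entropy by leaving its cage.

**Proposition 2.** *We have*

$$
\max(\alpha_{\rm d},\alpha_{\rm K}/p)\le\alpha_{\rm r}\le\alpha_{\rm K}<\infty,\qquad \alpha_{\rm K}/p\ge\frac1{4\Psi(1)} .
$$

*For $p=2$ also $\alpha_{\rm K}\le\alpha_{\rm c}$. For Ising spins with a step potential, $\alpha_{\rm d}=0<\alpha_{\rm r}$.*

*Proof.* The bounds in Sec. 3.1 give $\alpha_{\rm d}=0$ for Ising spins with a step potential. They also show that $q=1$ can be self-consistent only in that case.

A self-consistent $q\in(0,1)$ is a stationary point, so $\alpha\ge\alpha_{\rm d}$. Comparing any self-consistent $q>0$ with $r=0$ gives $\alpha\Psi(q^p)\ge I(q)$, so $\alpha\ge\alpha_{\rm K}/p$.

If $\alpha>\alpha_{\rm K}$, let $q>0$ minimize $\Sigma$. Since $\Psi$ is convex and increasing,

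$$
\Psi(rq^{p-1})\le\tfrac1p\Psi(r^p)+\tfrac{p-1}p\Psi(q^p).
$$

Hence $G_{\alpha,q^{p-1}}(r)-G_{\alpha,q^{p-1}}(q)\le\Sigma(q)-\Sigma(r)\le0$, and $q$ is self-consistent.

The remaining claims follow from $\Psi(q^p)\le q^2\Psi(1)$ and from letting $q\to0$ in (3). ∎

The separation does not require a discontinuity. For Ising spins, let smooth factors $f$ converge pointwise almost everywhere to a step. Then $\alpha_{\rm d}\to0$ by (1), while $1/(4\Psi(1))$ has a positive limit.

## 4 Recursion on the tree

### 4.1 One step

A *message* is a random probability measure $\nu$ on $\Omega$ whose law is invariant under signed permutations (Ising) or orthogonal maps (continuous). The posterior of a spin given the leaves of its subtree is a message. We write $R_{12}=S^1\cdot S^2/M$ for the overlap of two independent samples from $\nu$.

Let $\nu_1,\dots,\nu_{p-1}$ be independent copies of $\nu$. One interaction supplies its parent with the likelihood

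$$
L(S)=\frac1{\bar f}\int f\Big(\frac1{\sqrt M}\sum_\mu S^\mu\prod_kS_k^\mu\Big)\prod_k\nu_k(dS_k).
$$

We call the law of $L$ just defined the *reference law*. It satisfies $\mathbb EL(S)=1$ and $0\le L\le L_{\max}$, with $L_{\max}$ independent of $M$.

Given a uniform parent $S$, the data $L_1,\dots,L_n$ of $n$ interactions are independent, with density $L(S)$ relative to the reference law. The parent's posterior is proportional to $\prod_eL_e$. It is a message, denoted $T_n\nu$, and we write $\langle\cdot\rangle_n$ for its average.

Write $\nu\in\mathcal C([a,b],\varepsilon)$ if $\mathbb E|R_{12}-q|\le\varepsilon$ for some constant $q\in[a,b]$.

**Lemma 3.** *Fix $0<q_-\le q_+\le1$, $0<\alpha_1<\alpha_2$ and $\theta>0$. Put*

$$
r_-=\min\mathcal A_{\alpha_1}(q_-^{p-1}),\qquad r_+=\max\mathcal A_{\alpha_2}(q_+^{p-1}).
$$

*There is $\varepsilon_0>0$ with the following property. For every $\varepsilon>0$ and all large $M$, each $\nu\in\mathcal C([q_-,q_+],\varepsilon_0)$ admits an integer $n\in[\alpha_1M,\alpha_2M]$ with*

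$$
T_n\nu\in\mathcal C\big([r_--\theta,r_++\theta]\cap[0,1],\,\varepsilon\big).
$$

The output error $\varepsilon$ can be smaller than the input error $\varepsilon_0$. This is what permits infinitely many iterations at fixed $M$.

Let $D_n$ be the relative entropy of the law of the data with respect to the reference law. The chain rule gives

$$
d_n:=D_{n+1}-D_n=\mathbb E\,\phi(\langle L\rangle_n), \tag{4}
$$

where $L$ is a fresh reference sample. Since $\langle L\rangle_n$ is a martingale in $n$, the sequence $d_n$ is nondecreasing.

### 4.2 Gaussian equivalence

Fix spins $S^1,\dots,S^j$ with overlaps $R_{ab}$. Draw $j$ samples from each $\nu_k$. Let $Q_{ab}$ be the product over $k$ of the overlaps between samples $a$ and $b$. Then, uniformly in the spins and in $\nu$,

$$
\mathbb E\prod_{a=1}^jL(S^a)=\mathbb E\prod_{a=1}^ju(z_a)+o(1), \tag{5}
$$

where $(z_a)$ is conditionally a centered Gaussian vector with covariance $R_{ab}Q_{ab}$.

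To prove (5) for Ising spins, apply an independent uniform signed permutation to each $\nu_k$. Given the permutations, the $j$ arguments of $f$ form a normalized sum of $M$ independent bounded symmetric vectors. Each entry of its covariance has mean $R_{ab}Q_{ab}$ and variance $O(1/M)$ over the permutations. The central limit theorem applies.

For continuous spins, apply a Haar orthogonal matrix $O$. A fixed block of $\sqrt M\,O$ converges to independent Gaussians, which gives the same covariance. In both cases $f$ is bounded and almost everywhere continuous. Uniformity follows from compactness of the set of correlation matrices.

Now compare $L$ with

$$
L^Q(S)=u_Q(S\cdot g/\sqrt M),
$$

where $g$ is a standard Gaussian vector. It satisfies (5) exactly, with $Q_{ab}=Q$ for $a\ne b$.

Suppose $\mathbb E|R_{12}-q|\le\varepsilon_0$ for $\nu$, and put $Q=q^{p-1}$. Then $\mathbb E|Q_{ab}-Q|\le(p-1)\varepsilon_0$ for $a\neq b$. Approximate $\phi$ uniformly by polynomials on $[0,L_{\max}]$. For *every* probability average $\langle\cdot\rangle$ on $\Omega$ we obtain

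$$
\big|\mathbb E\phi(\langle L\rangle)-\mathbb E\phi(\langle L^Q\rangle)\big|\le\omega(\varepsilon_0)+o(1), \tag{6}
$$

where $\omega(\varepsilon_0)\to0$ as $\varepsilon_0\to0$, uniformly in $q$ and $\nu$.

Replace the data by data of type $L^Q$ one at a time, always putting the replaced item last in the chain rule. By (6),

$$
|D_n-D_n^Q|\le n\,(\omega(\varepsilon_0)+o(1)). \tag{7}
$$

Appendix A shows that

$$
\frac{D_n^Q}M\longrightarrow F_Q(\alpha):=\max_rG_{\alpha,Q}(r)\qquad\text{as } n/M\to\alpha . \tag{8}
$$

The convergence is uniform in $Q$ and in bounded $\alpha$. Indeed the increments in $n$ are bounded, and the same replacement argument gives equicontinuity in $Q$.

### 4.3 Concentration of the overlap

**Lemma 4.** *Fix $q_0>0$ and a compact interval $J\subset(0,\infty)$ of positive length. If $\nu$ has $\mathbb ER_{12}\ge q_0$, there are $n\in MJ$ and $r\in[0,1]$ such that $T_n\nu$ has $\mathbb E|R_{12}-r|=o(1)$, uniformly in $\nu$.*

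*Proof.* We use a weak side observation, a standard device in Bayesian inference [13,14], and then show that it can be removed.

Put $s=M^{-1/4}$ and observe $y_v=vS+B_v$ for $0\le v\le s$, where $B$ is an $M$-dimensional Brownian motion. Denote the posterior average, mean and covariance by $\langle\cdot\rangle_{n,v}$, $m_v$ and $\Gamma_v$.

*Removing the observation.* Let $d_n^s=\mathbb E\phi(\langle L\rangle_{n,s})$, so that $d_n^s\ge d_n$. The sum of $d_n^s-d_n$ over $n<n'$ is the mutual information between $y_s$ and the first $n'$ data. It is at most the mutual information between $y_s$ and $S$, hence at most $sM/2$.

Some $n\in MJ$ therefore has $d_n^s-d_n=O(s)$. Fix this $n$. Since $\phi''\ge1/L_{\max}$,

$$
\mathbb E\big(\langle L\rangle_{n,s}-\langle L\rangle_n\big)^2=O(s).
$$

Let $\hat u_k$ be the normalized Hermite coefficients of $u$. By (5) and Mehler's formula,

$$
\mathbb EL(S)L(S')=\sum_k\hat u_k^2\,\mathbb E[Q_{12}^k]\,\Big(\frac{S\cdot S'}M\Big)^k+o(1).
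$$

Every term is a positive semidefinite kernel, because all moments of an overlap are nonnegative. Integrate twice against the difference of the two posteriors and keep the term $k=1$. Since $\hat u_1\ne0$ and $\mathbb EQ_{12}\ge q_0^{p-1}$, we find $\mathbb E|m_s-m_0|^2=o(M)$. The martingale property gives

$$
\sup_{v\le s}\mathbb E|m_v-m_0|^2=o(M). \tag{9}
$$

*Thermal fluctuations.* The filtering equation is $dm_v=\Gamma_v\,dW_v$, with $W$ a Brownian motion. Thus $\int_0^s\mathbb E\|\Gamma_v\|_F^2\,dv\le M$, and some $v\le s$ has $\mathbb E\|\Gamma_v\|_F\le\sqrt{M/s}$.

The matrix $\Gamma_0$ is the conditional expectation of $\Gamma_v+(m_v-m_0)(m_v-m_0)^{\mathsf T}$ given the data. By (9), $\mathbb E\|\Gamma_0\|_F=o(M)$. Consequently

$$
\mathbb E\Big(R_{12}-\frac{|m_0|^2}M\Big)^2=\frac{\mathbb E\big[\|\Gamma_0\|_F^2+2\,m_0\cdot\Gamma_0m_0\big]}{M^2}=o(1).
$$

*Fluctuations of the data.* Let

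$$
Z_v=\int_\Omega\prod_eL_e(\sigma)\,e^{y_v\cdot\sigma-vM/2}\,d\sigma .
$$

By symmetry the law of $Z_v$ given $S$ does not depend on $S$. Removing one factor $L_e$ changes $\log Z_v$ by $\log\langle L_e\rangle$, where the average is conditioned on the other observations. Given those, $L_e$ has density $\langle L_e\rangle$ relative to the reference law. The mean square of the change is therefore at most $\sup_{x\le L_{\max}}x\log^2x$.

The Efron–Stein and Gaussian Poincaré inequalities now give ${\rm Var}\log Z_v=O(M)$. Itô's formula gives

$$
\log Z_s-\log Z_0=\frac12\int_0^s|m_v|^2dv+\int_0^sm_v\cdot dW_v .
$$

Hence $(sM)^{-1}\int_0^s|m_v|^2dv$ has variance $O(1/(s^2M))=o(1)$. By (9) it differs from $|m_0|^2/M$ by $o(1)$ in $L^1$. The lemma follows with $r=\mathbb E|m_0|^2/M$. ∎

### 4.4 Proof of Lemma 3

Take $\varepsilon_0\le q_-/2$. Apply Lemma 4 with $J$ the middle third of $[\alpha_1,\alpha_2]$, obtaining $n$ and $r$. Below, "err" denotes quantities that are $O(\omega(\varepsilon_0))+o(1)$.

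The posterior overlaps concentrate at $r$. By (5), the moments of $\langle L^Q\rangle_n$ therefore approach those of $u_{rQ}(z)$. Together with (4) and (6), this gives

$$
d_n=\Psi(rQ)+{\rm err}.
$$

On the other hand, $d_n$ is nondecreasing. It lies between the average slopes of $D$ on $[\alpha_1M,n]$ and on $[n,\alpha_2M]$. By (7) and (8), these are the corresponding slopes of $F_Q$, up to err.

The function $F_Q$ is convex, and $\Psi(r'Q)$ is a subgradient at $\alpha$ for each $r'\in\mathcal A_\alpha(Q)$. Using (2), we obtain

$$
\Psi(r_-Q)-{\rm err}\le\Psi(rQ)\le\Psi(r_+Q)+{\rm err}.
$$

Finally $Q\Psi'\ge q_-^{p-1}\Psi'(0)>0$. Choosing $\varepsilon_0$ small gives $r\in[r_--\theta,r_++\theta]$. ∎

### 4.5 Proof of Theorem 1

At the observed leaves the message is a point mass, so $R_{12}=1$. Deleting branches can only decrease $q_\ell$, and adding branches can only increase it.

*Upper bound.* Take $\alpha<\alpha_1<\alpha_2$ and apply Lemma 3 successively $\ell$ times. At each step choose the output error below the input tolerance of the next step. The lower endpoints can be kept positive, because $\Psi'(0)>0=I'(0)$ implies $r_->0$.

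The resulting tree contains the original one. Let $M\to\infty$, then $\theta\downarrow0$ and $\alpha_2\downarrow\alpha$. Right-continuity of $\mathcal B$ gives $\limsup q_\ell\le\mathcal B_\alpha^\ell(1)$. Since $q_\infty\le q_\ell$, we also get $\limsup q_\infty\le q_*(\alpha)$.

*Lower bound.* Take $\alpha'<\alpha_1<\alpha_2<\alpha$, and suppose $q=q_*(\alpha')>0$. We claim that there is $q_-\le q$, arbitrarily close to $q$, with

$$
r_-=\min\mathcal A_{\alpha_1}(q_-^{p-1})>q_- . \tag{10}
$$

If $q<1$, take $q_-=q$. Then $r_-\ge q$ by (2). Equality is impossible, because the derivative of $G_{\alpha_1,q^{p-1}}$ at $q$ is positive.

If $q=1$, we have Ising spins and a step potential. By (2), $\mathcal A_{\alpha_1}(1)=\{1\}$, so $r_-\to1$ as $q_-\uparrow1$. If $r_-\le q_-<1$, stationarity would give

$$
I'(r_-)\ge\alpha_1r_-^{p-1}\Psi'(r_-^p).
$$

Near $1$ the left side grows at most logarithmically and the right side at least as $(1-r_-)^{-1/2}$. This proves (10).

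Apply Lemma 3 with $q_+=1$, $\theta=r_--q_-$ and $\varepsilon=\varepsilon_0$, where $\varepsilon_0$ may be taken as small as we like. For each sufficiently large fixed $M$, every message in $\mathcal C([q_-,1],\varepsilon_0)$ is mapped into the same class by some $T_n$ with $n\le c-1$.

Iterating gives pruned trees of every depth, and hence $q_\ell\ge q_--\varepsilon_0$ for all $\ell$. Let $\varepsilon_0\to0$, $q_-\to q$ and $\alpha'\uparrow\alpha$. ∎

## 5 Relaxation time of Ising spins

In this section the spins are of Ising type and $\inf f>0$. Each component $S_i^\mu$ is resampled from its conditional law at rate $1$. We start from the liquid state and set

$$
C(t)=\frac1M\,\mathbb E\,S_o(0)\cdot S_o(t).
$$

**Theorem 5.** *Assume the conditions of Sec. 2.3 and $\inf f>0$.*

1. *For all $t$ and $M$, $C(t)\ge q_\infty$.*
2. *For every $\varepsilon>0$ there is $A<\infty$ such that $C(e^{AM})\le q_*(\alpha)+\varepsilon$ for all large $M$.*
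3. *For a step potential with $\beta<\infty$ and every $\alpha>0$, there is $a_0>0$ such that $C(e^{a_0M})\to1$.*

For a finite step and $0<\alpha<\alpha_{\rm r}$, the time needed for $C$ to fall to any fixed level in $(0,1)$ is thus $e^{\Theta(M)}$. For $\alpha>\alpha_{\rm r}$ and large $M$, $C$ stays bounded away from zero forever.

### 5.1 Generic bounds

Parts 1 and 2 follow the approach of [4,5]. We track the dependence on $M$. Put $g=S_o^1$ and let $P_t$ be the semigroup, so that $C(t)=\mathbb E[gP_tg]$.

Every Gibbs measure is reversible for this dynamics [15]. Conditioning on the tail field decomposes the liquid into Gibbs measures. In each of them, the average of $gP_tg$ is at least the squared mean of $g$. Averaging proves part 1.

Let $\tau$ be the largest relaxation time of the sites at distance less than $\ell$, over all boundary conditions. The function $P_tg$ has squared norm $C(2t)\le C(t)$ and Dirichlet form at most $1/t$. Split it into its conditional mean given $\mathcal F_\ell$ and the remainder. The Poincaré inequality gives $C(t)\le\sqrt{q_\ell C(t)}+\sqrt{\tau/t}$, and so

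$$
C(t)\le q_\ell+2\sqrt{\tau/t}. \tag{11}
$$

To bound $\tau$, order the sites by depth-first search and their components consecutively. At any cut in this order, at most $c\ell$ interactions have variables on both sides. Indeed, such an interaction must have its parent on the path from $o$ to the current site.

Join any two configurations by changing components in this order. Put $b=\log(\sup f/\inf f)$. Exchanging the parts of two configurations on one side of a cut changes the product of their weights by a factor at most $e^{2bc\ell}$. Each flip rate is at least $e^{-bc}/2$. The canonical path bound therefore gives

$$
\tau\le2M(pc)^\ell\, e^{bc(2\ell+1)} .
$$

By Theorem 1 we can choose $\ell$ independent of $M$ with $q_\ell\le q_*(\alpha)+\varepsilon/2$. Part 2 follows from (11).

### 5.2 Step potential

We now prove part 3. The single-site estimate is the one behind the isolated solutions of binary perceptrons [16,17]. The additional task is to show that rare excitations do not accumulate over exponentially long times.

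*Single-site estimate.* Let $h_i(\sigma\mid S)$ be the increase of $-\sum_e\log f(x_e)$ when $S_i$ is replaced by $\sigma$. Suppose $\sigma$ is at Hamming distance $k\le M/2$ from $S_i$. Given $S_i$, the interactions at $i$ are independent. Therefore

$$
\mathbb E\,e^{-h_i(\sigma\mid S)/2}=\Big(1-\frac{\mathbb E\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2}{2\bar f}\Big)^c ,
$$

where $x$ is a normalized sum of $M$ fair signs and $x'$ is the same sum with $k$ signs reversed.

With probability bounded below, those $k$ signs sum to a value in $[-2\sqrt k,-\sqrt k/2]$. The local central limit theorem for the other signs then gives $\mathbb P(x\le\delta<x')\ge{\rm const}\cdot\sqrt{k/M}$. The expectation above is thus at most $e^{-3a\sqrt{kM}}$ for some $a>0$.

Choose $k_*=\lfloor\varepsilon_1M\rfloor$, with $\varepsilon_1$ so small that $\binom Mk\le e^{a\sqrt{kM}}$ for $k\le k_*$. By a union bound, for each $1\le k\le k_*$ the property

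$$
h_i(\sigma\mid S)\ge a\sqrt{kM}\quad\text{for every }\sigma\text{ at distance }k \tag{12}
$$

fails with probability at most $e^{-a\sqrt{kM}}$.

Put $K=\lfloor a\sqrt M/(4\beta)\rfloor$.

- A site is *loose* if (12) fails for some $1\le k\le k_*$. This has probability at most $Me^{-a\sqrt M}$.
- A site is *bad* if (12) fails for $k=k_*$, or if at least $K$ of its interactions contain another site that is loose.

The branches at a site are independent given its spin. Hence, for some $a'>0$,

$$
\mathbb P(o\text{ is bad})\le e^{-a\sqrt{k_*M}}+\big(cpMe^{-a\sqrt M}\big)^K\le e^{-a'M}.
$$

Badness depends on polynomially many components, and the process is stationary. So

$$
\mathbb P(o\text{ is bad at some time in }[0,T])\le(1+T)\,M^{O(1)}e^{-a'M}. \tag{13}
$$

*A deterministic observation.* Suppose $S$ and $S'$ differ at $i$ in $k\geq1$ components, and (12) holds at $i$ for this $k$ in both. Then

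$$
h_i(S_i'\mid S)+h_i(S_i\mid S')\ge2a\sqrt{M}.
$$

Each interaction contributes at most $2\beta$ to this sum. It contributes zero if its other spins agree in $S$ and $S'$. Thus **at least $4K$ interactions at $i$ contain another changed site.**

*Confining the excitations.* Appendix B constructs random finite lattices with about $N$ sites, together with initial configurations, which converge locally to the liquid state. With probability tending to one as $N\to\infty$ they satisfy

$$
\text{each set }A\text{ with }|A|\le N/c^2\text{ is met in two or more sites by at most }3|A|\text{ interactions.} \tag{14}
$$

Run the dynamics on such a lattice. Let $X$ be the set of sites that are bad at some time in $[0,T]$, and suppose $|X|\le N/(2c^2)$.

Enlarge $X$ by repeatedly adding a site with at least $K$ interactions meeting the current set. Call the final set $Y$. After $|X|$ additions, at least $K|X|/p$ interactions would meet the set twice. For large $M$ this contradicts (14). Hence $|Y|\le2|X|$.

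We claim that for all $t\le T$ and all $i\notin Y$:

- (i) $S_i(t)$ is at distance less than $k_*$ from $S_i(0)$;
- (ii) $S_i(t)=S_i(0)$, unless $i$ is loose at time $0$ or at time $t$.

Consider the first flip after which the claim fails. All distances outside $Y$ are still at most $k_*$. Let $F$ be the set of sites violating (ii). It lies in the neighborhood of the flipped site, so $|F|\le pc$.

Every changed site belongs to $Y$, is loose at time $0$, is loose at time $t$, or belongs to $F$. For $i\notin Y$, fewer than $3K$ interactions at $i$ contain another site of the first three kinds.

By the deterministic observation, each $i\in F$ has at least $K$ interactions meeting $F$ elsewhere. By (14), $F$ is empty. A site outside $Y$ at distance $k_*$ is then also impossible: it is not bad at either time, so the same observation applies to it. This proves the claim.

Now let $N\to\infty$ at fixed $M$ and $T$. The rates are bounded and of finite range, so local statistics of the trajectories converge to those on the tree. Markov's inequality handles the event $|X|>N/(2c^2)$. By (13) and the claim,

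$$
1-C(T)\le(1+T)\,M^{O(1)}e^{-a'M}+4Me^{-a\sqrt M}.
$$

Taking $T=e^{a'M/2}$ proves part 3. ∎

## 6 Hardcore potential

We return to both spin types and take $f(x)=\mathbf 1\{x\le\delta\}$. Put $\eta=\mathbb P(z>\delta)$. For $p=2$ the AT line is

$$
\alpha_{\rm c}(\delta)=2\pi(1-\eta)^2e^{\delta^2}.
$$

It is increasing in $\delta$ and equals $\pi/2$ at $\delta=0$. For continuous spins, [1] places a continuous glass transition on this line for every $\delta$.

**Theorem 6.**

1. *For continuous spins with $\alpha_{\rm c}(\delta)\le2$, and in particular for every $\delta\le0$, we have $\alpha_{\rm r}=\alpha_{\rm c}(\delta)$.*
2. *Let $\Lambda=\log2$ for Ising spins and $\Lambda=\log\delta$ for continuous spins. As $\delta\to\infty$ at fixed $p$,*

$$
\alpha_{\rm r}=(1+o(1))\frac\Lambda\eta,\qquad\alpha_{\rm K}=(p+o(1))\frac\Lambda\eta .
$$

*For large $\delta$ the transition is discontinuous: $q_*(\alpha)\ge1-1/\delta$ whenever $\alpha>\alpha_{\rm r}$. For continuous spins $\alpha_{\rm d}=O(1/\eta)$, so that*

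$$
\alpha_{\rm d}\ll\alpha_{\rm r}\ll\alpha_{\rm c}\sim(\delta\eta)^{-2}.
$$

### 6.1 The AT line

Since $u$ is log-concave, $-1/(1-t)\le\partial_h^2\log U\le0$. This bounds the quadratic variation of the martingale in (1), and gives

$$
2\Psi'(t)\le\frac1{\alpha_{\rm c}}+\frac t{1-t}.
$$

If $\alpha_{\rm c}\le2$, then for every $q\in(0,1)$,

$$
2(1-q)\Psi'(q^2)\le\frac{1-q}{\alpha_{\rm c}}+\frac{q^2}{1+q}\le\frac1{\alpha_{\rm c}}.
$$

Since $I'(q)=q/(2(1-q))$, this means $\alpha_{\rm d}\ge\alpha_{\rm c}$. Part 1 follows from Proposition 2.

### 6.2 Large margin

We have $\Psi(1)=-\log(1-\eta)\sim\eta$. For large $\delta$,

$$
\Psi(t)\le2\eta\,e^{-\delta^2(1-t)/4},\qquad \Psi(1)-\Psi(t)\le{\rm const}\cdot\eta\,\big(\delta^2(1-t)\big)^{1/4}. \tag{15}
$$

To see this, let $z_1,z_2$ be standard Gaussians with correlation $t$. The first bound follows from

$$
\Psi(t)\le{\rm Var}\,u_t(z)\le\frac{\mathbb P(z_1+z_2>2\delta)}{(1-\eta)^2}.
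$$

For the second, put $H=(1-\eta)u_t(z)$. Then

$$
(1-\eta)\big(\Psi(1)-\Psi(t)\big)=-\mathbb E\,H\log H\le\mathbb E\sqrt H(1-H)\le\sqrt{\eta\,\mathbb EH(1-H)},
$$

and

$$
\mathbb EH(1-H)=\mathbb P(z_1\le\delta<z_2)=\int_t^1\frac{e^{-\delta^2/(1+v)}}{2\pi\sqrt{1-v^2}}\,dv\le{\rm const}\cdot\eta\,\delta\sqrt{1-t}.
$$

*Lower bounds.* Fix $0<\varepsilon<1/2$ and let $\alpha\le2\Lambda/\eta$. We compare $\alpha\Psi(q^p)$ with $I(q)\ge q^2/4$ in three ranges.

- If $q^2\le1/2$, convexity and (15) give $\alpha\Psi(q^p)\le2q^2\alpha\Psi(1/2)=o(q^2)$.
- If $q^2>1/2$ and $1-q\ge\delta^{\varepsilon-2}$, then $\alpha\Psi(q^p)=o(1)$ by (15).
- If $1-q<\delta^{\varepsilon-2}$, then $I(q)\ge(1-\varepsilon/2-o(1))\Lambda$, while $\Psi(q^p)\le(1+o(1))\eta$.

A nonzero self-consistent $q$ satisfies $\alpha\Psi(q^p)\ge I(q)$, so it must lie in the third range. We also obtain

$$
\alpha_{\rm r}\ge\alpha_{\rm K}/p\ge(1-\varepsilon)\Lambda/\eta .
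$$

*Upper bounds.* By (15), choose a small $\theta$ and a large $W>p\theta$ such that

$$
q_0=1-\theta\delta^{-2},\qquad\Psi(q_0^p)\ge(1-\varepsilon/4)\eta,\qquad\Psi(1-W\delta^{-2})\le\varepsilon\eta/4 .
$$

Convexity gives $\Psi'\ge\eta\delta^2/(2W)$ on $[q_0^p,1)$. Inserting $q_0$ in (3) proves the upper bounds on $\alpha_{\rm K}$ and, for continuous spins, on $\alpha_{\rm d}$.

Now let $\alpha=(1+\varepsilon)\Lambda/\eta$, $Q=q_0^{p-1}$ and $r'=1-\theta\delta^{-2}/2$. We show that $G_{\alpha,Q}(r')>G_{\alpha,Q}(r)$ for every $r\le q_0$.

- If $1-r\ge W\delta^{-2}$, the interaction part gains at least $(1+\varepsilon)(1-\varepsilon/2)\Lambda$. The entropic loss is at most $I(r')=(1+o(1))\Lambda$.
- If $1-r<W\delta^{-2}$, the slope bound gives a gain of at least $Q\theta\Lambda/(4W)$. The entropic loss is $I(r')-I(r)=o(\Lambda)$.

Hence $\mathcal B_\alpha(q_0)\ge q_0$, and monotonicity gives $q_*(\alpha)\ge q_0$. This proves the asymptotics of $\alpha_{\rm r}$. The discontinuity follows from the three ranges above and the monotonicity of $q_*$. ∎

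## 7 Conclusions

For Ising spins, and for continuous spins with $p=2$, we have found the large-$M$ ergodicity threshold of the liquid on the tree, for the potentials of Sec. 2.3. A glassy overlap survives only if it is a global maximum of the single-spin free entropy. The threshold is consequently within a factor $p$ of the replica Kauzmann point, however small the replica dynamical point may be. Theorem 6 shows that the upper end of this range is attained and the lower end is approached.

For Ising spins with a finite step potential, the whole interval between $\alpha_{\rm d}=0$ and $\alpha_{\rm r}$ is an activated regime. It looks frozen if $M\to\infty$ is taken first, and it relaxes in time $e^{\Theta(M)}$ on the infinite lattice.

Two points remain open. For smooth potentials we have not proved that the dynamics is slow between $\alpha_{\rm d}$ and $\alpha_{\rm r}$. Below $\alpha_{\rm r}$ we have proved that $q_\infty\to0$, but not that it vanishes exactly at finite $M$.

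## A Gaussian observations

We prove (8). We use the following special case of Theorem 1 of [13].

*Let $S$ have $M$ independent components, either fair signs or standard Gaussians. Let $g_1,\dots,g_n$ be independent standard Gaussian vectors, with $n/M\to\gamma$. Let $y_e\in\{0,1\}$ be conditionally independent labels with*

$$
\mathbb P(y_e=1\mid S,g_e)=v(S\cdot g_e/\sqrt M),
$$

*where $v$ is continuous or a step function. Then the conditional entropy of the labels satisfies*

$$
-\frac{H(y\mid g)}M\longrightarrow\max_r\Big\{\gamma\,\mathbb E\big[\phi(v_r(z))+\phi(1-v_r(z))\big]-I(r)\Big\},
$$

*where $v_r$ is defined as $u_r$ was, and $I$ is the Ising or continuous entropic part respectively.*

Our data correspond to keeping only the samples with label $1$. We make the other samples nearly uninformative by taking $v=\kappa u_Q$ and $\gamma=\alpha/\kappa$, with $\kappa$ small. As reference law, take labels that are independent of $g$ and equal to $1$ with probability $\kappa$.

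Since $v_r=\kappa u_{rQ}$, the quoted formula says that the relative entropy of the labelled data, divided by $M$, converges to

$$
\max_r\{\alpha\Psi(rQ)-I(r)\}+O(\kappa).
$$

For Gaussian $S$, replace $S$ by $\sqrt M\,S/|S|$ inside $v$, one sample at a time. Each replacement changes the increment (4) by $o(1)$. This holds because $|S|^2/M\to1$, the likelihood ratios are bounded, and posterior samples have the prior as their marginal law. We may therefore take $S$ uniform on $\Omega$ in both cases.

A sample with label $1$ has likelihood ratio $L^Q$. A sample with label $0$ has ratio $(1-\kappa L^Q)/(1-\kappa)$, which has mean $1$ and equals $1+O(\kappa)$. Replacing the latter by the constant $1$ changes each increment by $O(\kappa^2)$, and the total by $O(\kappa M)$.

What remains is a binomial number $\alpha M+o(M)$ of observations of type $L^Q$. Each has a bounded increment. Letting $M\to\infty$ and then $\kappa\to0$ proves (8).

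## B Finite lattices

We construct the lattices used in Sec. 5.2. Fix a large $M$. Draw $Nc/p$ independent $p$-tuples of spins from the law of one interaction in the liquid state. Each tuple has $p$ slots.

For every $\sigma\in\Omega$, partition the slots carrying $\sigma$ uniformly at random into groups of size $c$. Each group is a site with initial spin $\sigma$. Discard interactions with a leftover slot or a repeated site; there are $o(N)$ of them. Exploring a fixed neighborhood shows that this configuration model converges locally to the tree with its liquid state.

Condition on the tuples. With probability tending to one, there are $N_\sigma=(1+o(1))N2^{-M}$ sites with spin $\sigma$. Also, each ordered pair of spins occurs in a given pair of slots with frequency at most $C4^{-M}$. Here and below $C$ is independent of $M$.

Let a set $A$ contain $k$ sites, of which $k_\sigma$ have spin $\sigma$. Any specified distinct slots all belong to $A$ with probability at most the product of their ratios $k_\sigma/N_\sigma$. The sum of these products over all pairs of slots in a common interaction is at most $Cck^2/N$.

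The probability that at least $3k$ interactions meet $A$ twice is therefore at most $(Cck^2/N)^{3k}/(3k)!$. Summing over $A$, property (14) fails with probability at most

$$
o(1)+\sum_{1\le k\le N/c^2}\big(C'c^3k^2/N^2\big)^k .
$$

For large $c$ this tends to zero as $N\to\infty$.
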